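# Nonlocal Prior Densities Attain the Information-Theoretic Limit of Variable Selection Where Local Priors Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local and nonlocal priors can both be tuned to give consistent variable selection. We show that they nevertheless require different sample sizes, and we determine both, with sharp constants. Consider a linear model with a Gaussian design, unknown variance $\sigma_0^2$, and at most $s$ nonzero coefficients out of $p$, each of magnitude at least $a$. Put $L=\log(1+sa^2/\sigma_0^2)$. When $a^2\gtrsim(\log p)/n$, a nonlocal prior that depends on neither $s$ nor $a$ concentrates the posterior on the true model from $(1+\delta)n^*$ observations, where $n^*=s+2\log\binom ps/L$ and $\delta>0$ is arbitrary. When $L\to\infty$, no method succeeds with $(1-\delta)n^*$. Product local priors and mixtures of $g$-priors, with the same inverse gamma prior on the variance, have the threshold $\max\{n^*,2s\log p/L\}$. No choice of their hyperparameters or of the prior on the model space lowers it. The ratio of the two thresholds can diverge: in some settings a nonlocal prior identifies models of size almost $n$, while these local priors stop at size $n\log\log n/\log n$.

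## 1 Introduction

Nonlocal priors vanish at the null value of a parameter. They were introduced for testing by Johnson and Rossell (2010) and for variable selection by Johnson and Rossell (2012). Shin, Bhattacharya and Johnson (2018) carried them to $p\gg n$ and proved that the posterior probability of a fixed true model tends to one. In their simulations a well-tuned $g$-prior selected variables about equally well, but its posterior was more dispersed. They also argued that the nonlocal penalty differs in kind from a local one, because it depends on the size of each fitted coefficient.

This leaves a basic question open. Local priors are also consistent once they are made diffuse or are paired with a sparse prior on models (Narisetty and He, 2014; Castillo et al., 2015; Yang et al., 2016). Is there a selection problem that a nonlocal prior solves and that no such tuning of a local prior solves?

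We show that there is, already for independent Gaussian covariates. Nonlocal priors reach the information-theoretic threshold (Theorems 1 and 2). The standard local priors have a threshold of their own, which can be larger by an unbounded factor (Theorems 3 and 4).

The reason can be stated informally. A local prior cannot charge more for a coefficient near zero than for a real one. To suppress the roughly $p$ models that add one noise variable, it must charge $\log p$ for every variable, so the true model pays $s\log p$. The log-likelihood of the true model exceeds that of the empty model by only about $nL/2$, because the empty model can inflate its variance. A nonlocal prior confines the multiplicity charge to small coefficients. The true model then pays only $\log\binom ps$ for its identity and about $sL/2$ for its coefficients.

Earlier Bayesian results concern smaller models. Narisetty and He (2014) and Yang et al. (2016) require $s\log p=O(n)$, and the nonlocal results of Cao et al. (2020) and Rossell (2022) restrict attention to models of size $o(n)$. Rossell (2022) also shows that the sparse priors in common use lose power. Johnson and Rossell (2012) used one-variable enlargements of the true model to prove inconsistency of local priors when the model prior does not penalize them enough. Womack and Taylor-Rodríguez (2026) use these enlargements to compare model priors. Our lower bound starts from the same observation and covers every model prior.

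Outside the Bayesian literature, the necessary conditions of Wang et al. (2010) were matched up to constants by Rahnama Rad (2011), for known $s$. Ndaoud and Tsybakov (2020) gave an adaptive method for $n\gtrsim s\log(p/s)+\sigma_0^2a^{-2}\log p$. For binary coefficients and $s\le p^{1/2-c}$, Reeves et al. (2019) found the sharp threshold $2s\log(p/s)/L$ for approximate recovery. The additional term $s$ in $n^*$ is the cost of unknown real coefficients.

## 2 Nonlocal prior densities and the selection problem

We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma_0^2I_n).$$
The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. Throughout, $\sigma_0>0$ is fixed and $p\ge2n$. A model is a subset $S\subset\{1,\dots,p\}$, and the true model $T$ is the support of $\beta^0$.

Let $\Theta(s,a)$ be the set of vectors with at most $s$ nonzero entries, each of magnitude at least $a$. Let $\Theta_2(s,a)$ be the subset in which these magnitudes lie in $[a,2a]$. Define
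$$R=\frac{sa^2}{\sigma_0^2},\quad L=\log(1+R),\quad H=\log\binom ps,\qquad n^*=s+\frac{2H}{L},\quad n_{\rm loc}=\frac{2s\log p}{L}.$$
A procedure is *strongly consistent* on a class if $E\,\pi(T\mid y)\to1$ uniformly over the class as $n\to\infty$.

Every Bayesian procedure below gives the variance $v=\sigma^2$ an inverse gamma prior $G$ with fixed parameters $a_0,b_0>0$. For the nonlocal procedures we use the beta-binomial model prior (Scott and Berger, 2010), as in the data analyses of Shin et al. (2018):
$$\pi(S)\propto w_{|S|}\,1\{|S|\le n\},\qquad w_k=\binom pk^{-1}.\tag{1}$$
Given $S$, the coefficients are independent of each other and of $v$, with distribution $F$ and density $f$.

We consider two densities. The first is the product inverse moment (piMoM) density, with $r>1/2$ fixed:
$$f(x)\propto |x|^{-2r}\exp(-\tau/x^2).\tag{2}$$
The second uses the higher-order inverse moment kernel of Johnson and Rossell (2010), with heavier tails:
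$$f(x)\propto\frac{\exp\{-(\tau/x^2)^{k_p}\}}{|x|\log^2(e+x^2/\tau)},\qquad \tau=\frac{3K\log p}{n},\quad k_p=\lceil\log(K\log p)\rceil.\tag{3}$$
Apart from the constant $K$, this density depends only on $n$ and $p$.

## 3 Model selection consistency

We state the main result for a general density $f$. Let
$$\omega=\max\{\|\Sigma_{AA}^{-1}\Sigma_{Aj}\|_1:\ |A|\le s,\ j\notin A\}.$$

*Assumption 1.* $\Sigma$ has unit diagonal, $\Sigma\succeq\lambda I$ with $\lambda>0$, and $\omega^2\le na^2\log p$.

*Assumption 2.* With $b=(K\log p/n)^{1/2}$, we have $b\le a$ and $F([-b,b])\le p^{-K}$.

*Assumption 3.* On $|x|\ge a/2$, the function $V=-\log f$ is twice continuously differentiable, and $|xV'(x)|+x^2|V''(x)|\le B$.

*Assumption 4.* $|x|f(x)\ge B^{-1}(nx^2)^{-\eta}$ whenever $x$ is a nonzero entry of $\beta^0$.

The isotropic, autoregressive and compound symmetry designs of Shin et al. (2018) all have $\omega\le1$ and $\lambda\ge1/3$. In general $\omega^2\le s/\lambda$, so for $s\le n$ the condition on $\omega$ is automatic when $a^2\log p\ge1/\lambda$. Assumption 2 expresses nonlocality. Assumptions 3 and 4 require $f$ to be smooth and not too small away from the origin. No eigenvalue condition is imposed on the submatrices of $X$.

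**Theorem 1.** *Fix $\delta\in(0,1)$, $\lambda$, $B$ and $\eta\ge0$. There are positive constants $K_0,C,c$, depending only on these quantities and on $\sigma_0,a_0,b_0$, with the following property. Suppose that $\beta^0\in\Theta(s,a)$, that Assumptions 1–4 hold with some $K\ge K_0$, and that*
$$n\ge(1+\delta)(n^*+2\eta s).$$
*Then, under the model prior (1),*
$$E\{1-\pi(T\mid y)\}\le C(p^{-1}+e^{-cn}).$$

**Corollary 1.** *Suppose Assumption 1 holds, and use the prior (3) with $K$ sufficiently large. The posterior is strongly consistent on $\Theta(s,a)$ for every $(s,a)$ such that*
$$n\ge(1+\delta)n^*\qquad\text{and}\qquad na^2\ge48K\log p.$$

The required $K$ does not depend on $n,p,s$ or $a$. The choice $K=\log\log p$ gives a prior with no unknown constants. For $\Sigma=I$, the condition $na^2\gtrsim\log p$ is necessary for any method (Wang et al., 2010).

**Corollary 2.** *Suppose Assumption 1 holds and $n\ge(1+\delta)n^*$. Use the piMoM prior (2) with $n\tau/\log^2p\to\infty$.*

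*(i) If $\tau\asymp a^2$, the posterior is strongly consistent on $\Theta_2(s,a)$.*

*(ii) If $\tau=O(a^2)$ and $s=o(n)$, it is strongly consistent on $\Theta(s,a)$.*

A volume argument of the kind used in channel coding shows that $n^*$ cannot be improved.

**Theorem 2.** *Let $\Sigma$ have unit diagonal and satisfy $\Sigma\succeq\lambda I$. Suppose $R\to\infty$, and either $s\le n$ or $p/s\to\infty$. If $n\le(1-\delta)n^*$, then every selector $\widehat T$, randomized or not, satisfies*
$$\inf_{\beta^0\in\Theta_2(s,a)}P(\widehat T=T)\to0.$$
*The selector may depend on $s,a,\sigma_0$ and $\Sigma$.*

All proofs are given in the Supplemental Materials.

## 4 Comparison with local priors

We now allow an arbitrary prior $w(S)$ on the model space, and a coefficient prior of one of two kinds.

- **Product priors.** Given $S$ and $v$, either the $\beta_j$ or the $\beta_j/\sqrt v$, $j\in S$, are independent draws from a distribution $F$.
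- **Mixtures of $g$-priors** (Liang et al., 2008). Here $\beta_S\sim N\{0,gv(X_S^\top X_S)^{-1}\}$ for $|S|\le n$, and $g$ has any distribution, independent of $S$ and $v$.

The model prior, $F$ and the distribution of $g$ may all depend on $n,p,s,a$ and $\sigma_0$. We measure the nonlocality of a product prior by
$$\Delta=\sup_x\frac{F([x-n^{-1/2},x+n^{-1/2}])}{F([-n^{-1/2},n^{-1/2}])},$$
and we set $\Delta=1$ for mixtures of $g$-priors.

We call a prior of either kind *local* if $\Delta=p^{o(1)}$. Normal, Laplace, Cauchy, horseshoe and all other symmetric unimodal distributions have $\Delta=1$ at every scale. For any bounded density that is continuous and positive at zero, $\Delta$ is bounded uniformly over all rescalings.

**Theorem 3.** *Let $\Sigma=I$, $R\to\infty$ and $s\le(1-\delta)n$. Consider any model prior and any coefficient prior of the two kinds above. If*
$$n\le(1-\delta)\,\frac{2s\log(p/\Delta)}{L},$$
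*then $\inf_{\beta^0\in\Theta_2(s,a)}E\,\pi(T\mid y)\to0$.*

**Theorem 4.** *Let $\Sigma=I$, $R\to\infty$ and $n\ge(1+\delta)\max\{n^*,n_{\rm loc}\}$. Then some product prior with $\Delta=1$, combined with a suitable model prior, is strongly consistent on $\Theta_2(s,a)$.*

Theorems 2–4 identify $\max\{n^*,n_{\rm loc}\}$ as the threshold of the best local prior. Theorem 3 also shows that a condition like Assumption 2 is needed. In its setting, a product prior that is strongly consistent with $n=o(n_{\rm loc})$ must have $\Delta\ge p^{1-o(1)}$.

## 5 Asymptotic behavior of the two thresholds

Solving $n=n^*$ and $n=\max\{n^*,n_{\rm loc}\}$ for $s$ gives Table 1.

**Table 1.** Largest $s$, to first order, for which strong consistency on $\Theta_2(s,a)$ is possible when $\Sigma=I$. Here $\gamma>1$ and $0<\alpha<1$.

| $p$ | $a^2$ | Nonlocal prior (optimal among all methods) | Best local prior |
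|---|---|---|---|
| $n^\gamma$ | $1$ | $n/(2\gamma-1)$ | $n/(2\gamma)$ |
| $n^\gamma$ | $n^{-\alpha}$ | $(1-\alpha)n/(2\gamma-1-\alpha)$ | $(1-\alpha)n/(2\gamma)$ |
| $n\log n$ | $1$ | $n$ | $n/2$ |
| $n\log\log n$ | $(\log n)^3/n$ | $n$ | $n\log\log n/\log n$ |
| $\exp(n^\alpha)$ | $1$ | $\frac{1-\alpha}2n^{1-\alpha}\log n$ | $\frac{1-\alpha}2n^{1-\alpha}\log n$ |

The prior (3) attains the third column in every row. The piMoM prior with $\tau=a^2$ attains it in the first four rows. In every row the limit has $s\log p\gg n$.

When $p/s\to\infty$,
$$\frac{n_{\rm loc}}{n^*}\sim\frac{2\log p}{L+2\log(p/s)}.$$
The advantage of nonlocality is therefore largest when there are many weak effects. It disappears to first order when $s=p^{o(1)}$.

## 6 Conclusion

The coefficient-dependent penalty described by Shin et al. (2018) has a consequence that no prior on the model space can reproduce for the standard local priors. It allows the posterior to identify the true model at the smallest sample size at which any method can.

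The results have several limits. The design is Gaussian, and the constant in $na^2\gtrsim\log p$ is not sharp. Theorem 3 concerns the posterior probability of the true model and makes no claim about the posterior mode. It uses the polynomial tail of the inverse gamma prior, so it does not apply when the variance is known. Finally, we study the exact posterior, and make no claim about Laplace approximations or the running time of stochastic search.

# Supplemental Materials

## S1 Preliminary Results

Positive constants $c,C$ may change from line to line. They depend only on $\delta,\lambda,B,\eta,\sigma_0,a_0,b_0$, and never on $K$. We may assume that $n$ is large. Put $\delta_1=\delta/(1+\delta)$ and $t=|T|$. We use three standard facts.

- **(F1)** For $k\le n$, the smallest singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
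- **(F2)** If $\phi(z,u)$ is jointly concave, then $u\mapsto\log\int e^{\phi(z,u)}dz$ is concave (Prékopa, 1973).
- **(F3)** $P(\chi_k^2>24k\log p)\le p^{-5k}$, since $Ee^{\chi_k^2/4}=2^{k/2}$.

In this section the hypotheses of Theorem 1 are in force, with $K\ge4$. In particular,
$$n-s-2\eta s-2H/L\ge\delta_1n.\tag{S1}$$

Let $\ell(\beta,v)=v^{-n/2}\exp\{-\|y-X\beta\|^2/(2v)\}$. The unnormalized posterior is
$$\Lambda(S,d\beta,dv)=w_{|S|}\,\ell(\beta,v)\,F^S(d\beta)\,G(dv),\qquad|S|\le n,$$
where $F^S$ is the product prior on vectors supported on $S$. Put
$$Z=\Lambda(S=T),\qquad Z_0=w_t\prod_{j\in T}\frac{f(\beta_j^0)}{\sqrt n}.$$

For $j\in T$ let $I_j=\{x:|x-\beta_j^0|\le|\beta_j^0|/2\}$. Assumption 3 gives
$$2^{-B}\le f(x)/f(\beta_j^0)\le2^B\quad(x\in I_j),\qquad\text{and hence}\qquad|\beta_j^0|f(\beta_j^0)\le2^B.\tag{S2}$$

We classify each pair $(S,\beta)$ by the sets
$$D=S\setminus T,\qquad M=\{j\in T:\beta_j\notin I_j\},\qquad A=T\setminus M,$$
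and write $d=|D|$ and $m=|M|$. Thus $D$ contains the spurious variables, and $M$ contains the true variables that are omitted or badly estimated. If $S\ne T$, then $M\cup D\neq\emptyset$. Since $w_k$ decreases for $k\le n\le p/2$,
$$w_{|S|}\le w_{t-m+d}\le w_{t-m}\le\binom pm w_t.\tag{S3}$$

**Lemma 1.** *There are constants $\kappa,c_1>0$ and an event $\mathcal E$ of probability at least $1-Ce^{-cn}$ on which the following hold.*

*(i) $\|\epsilon\|^2\le2n\sigma_0^2$, and $\|X_j\|^2\le2n$ for all $j\in T$.*

*(ii) If $\theta$ has at most $d_0=\kappa n/\log p$ nonzero entries outside $T$, then $\|X\theta\|^2\ge c_1n\,\theta^\top\Sigma\theta$ and $\|\epsilon-X\theta\|^2\ge c_1n$.*

*(iii) $Z\ge C^{-n}Z_0$.*

*Proof.* Part (i) follows from chi-square tail bounds.

For (ii), take $\kappa=\delta_1^2/256$. There are at most $2e^{\kappa n}$ sets $D$ with $d\le d_0$. For each, the matrix $[X_{T\cup D},\epsilon]$ has at most $(1-\delta_1/2)n$ columns. Whiten its rows and apply (F1) with $x=\delta_1\sqrt n/8$. The smallest singular value is at least $\delta_1\sqrt n/8$, except with probability $e^{-2\kappa n}$. A union bound gives (ii).

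For (iii), restrict the integral to $v\in[1,2]$ and to the box $|\beta_j-\beta_j^0|\le n^{-1/2}$, $j\in T$. This box lies in $\prod_jI_j$. The average of $\|y-X\beta\|^2$ over it is $\|\epsilon\|^2+\sum_{j\in T}\|X_j\|^2/(3n)\le Cn$. Jensen's inequality and (S2) finish the proof. ∎

The next two lemmas remove models with many spurious variables, and extreme values of $v$. They compare an expected numerator with a lower bound on the denominator, as in Ghosal et al. (2000). The expectation is taken over the Gaussian design, as in Rahnama Rad (2011).

Let $\bar\Lambda$ be the measure obtained from $\Lambda$ by replacing $\ell(\beta,v)$ with $(1+v+\|\beta-\beta^0\|^2)^{-n/2}$.

**Lemma 2.** *If a set $\mathcal A$ is defined in terms of $(d,\|\beta_D\|,v)$, then*
$$\bar\Lambda(\mathcal A)\le C^nZ_0\max_{d\le n}E_d\big[1_{\mathcal A}\,(1+v+\|\beta_D\|^2)^{-\delta_1n/2}\big],$$
*where $E_d$ is the expectation over $v\sim G$ and $d$ independent coordinates with distribution $F$.*

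*Proof.* Fix $(M,D)$. Put $z=(\beta-\beta^0)_A$ and $Q=1+v+\|\beta_M^0\|^2+\|\beta_D\|^2$. Then
$$1+v+\|\beta-\beta^0\|^2\ge(Q+\|z\|^2)/4.$$
For $k=t-m<n$,
$$\int_{\mathbb R^k}(Q+\|z\|^2)^{-n/2}dz=\frac{\pi^{k/2}\Gamma((n-k)/2)}{\Gamma(n/2)}Q^{-(n-k)/2}\le C^nn^{-k/2}Q^{-(n-k)/2}.$$
Each coordinate in $M$ is either omitted or drawn from $F$, which gives total mass at most $2^m$. By (S2) and (S3), the contribution of $(M,D)$ is therefore at most
$$C^nZ_0\,\frac{w_{t-m+d}}{w_t}\prod_{j\in M}\frac{\sqrt n}{f(\beta_j^0)}\;E_d\big[1_{\mathcal A}Q^{-(n-t+m)/2}\big].$$

Assumption 4, the arithmetic–geometric mean inequality and $(n/m)^m\le e^n$ give
$$\prod_{j\in M}\frac{\sqrt n}{f(\beta_j^0)}\le B^m\prod_{j\in M}\{n(\beta_j^0)^2\}^{1/2+\eta}\le C^nQ^{(1/2+\eta)m}.$$

The number of sets $D$ of size $d$, where $t-m+d\le n$, is at most
$$\binom{p-t+m}{d}=\binom{t-m+d}{d}\frac{w_{t-m}}{w_{t-m+d}}\le2^n\binom pm\frac{w_t}{w_{t-m+d}}.$$
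Moreover $\log\binom pm\le m\log(p/s)+m\log(es/m)\le mH/s+s$. By concavity of the logarithm, $mL/s\le\log(1+ma^2/\sigma_0^2)$. Since $H/L\le n$, it follows that $\binom pm\le C^nQ^{H/L}$.

After these bounds are multiplied, the exponent of $Q$ is $-(n-t-2\eta m-2H/L)/2$. By (S1) this is at most $-\delta_1n/2$. Summing over $M$ and $d$ costs a further factor of at most $2^n(n+1)$. ∎

**Lemma 3.** *There are constants $0<v_0<v_1$ such that, for all sufficiently large $K$,*
$$E\big[1_{\mathcal E}\,\Lambda(d>d_0\text{ or }v\notin[v_0,v_1])/Z\big]\le e^{-n}.$$

*Proof.* For fixed $\beta$, the entries of $y-X\beta$ are independent centered normal variables with variance $\varrho=\sigma_0^2+(\beta-\beta^0)^\top\Sigma(\beta-\beta^0)$. Hence $E\ell(\beta,v)=(v+\varrho)^{-n/2}$. Both $E\ell(\beta,v)$ and $E\ell(\beta,2v)$ are thus at most $C^n(1+v+\|\beta-\beta^0\|^2)^{-n/2}$. We apply Lemmas 1(iii) and 2 to three regions.

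The region $v>v_1$ contributes at most $C^nv_1^{-\delta_1n/2}$.

If $v<v_0$ and $d\le d_0$, Lemma 1(ii) gives $\ell(\beta,v)\le2^{n/2}e^{-c_1n/(4v_0)}\ell(\beta,2v)$. This region contributes at most $C^ne^{-c_1n/(4v_0)}$.

Suppose $d>d_0$. By Assumption 2, the prior probability that at least half of the spurious coefficients lie in $[-b,b]$ is at most $2^dp^{-Kd/2}\le2^ne^{-K\kappa n/2}$. Otherwise $\|\beta_D\|^2\ge db^2/2\ge K\kappa/2$. This region contributes at most $C^n\{e^{-K\kappa n/2}+(K\kappa/2)^{-\delta_1n/2}\}$.

It remains to choose $v_0$ small, and $v_1$ and $K$ large. ∎

For the remaining models a factor $C^n$ is too costly, and the integral over the shared coefficients must cancel exactly. We obtain this cancellation from (F2) and a leave-out argument in the spirit of El Karoui et al. (2013).

For $j\in T$, let $V_j$ be the continuously differentiable function that equals $V$ on $I_j$ and is affine on each side of $I_j$. By Assumption 3,
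$$|V_j'|\le2B/|\beta_j^0|\le2B/a,\qquad V_j(x)+2Bx^2/a^2\ \text{ is convex}.\tag{S4}$$
Let $\mu_j$ be the restriction to $I_j^c$ of the sum of three measures: the unit mass at zero, $F$, and $e^{-V_j(x)}dx$. Define
$$J(v)=\int\ell(\beta,v)\prod_{j\in T}e^{-V_j(\beta_j)}d\beta_j,$$
$$J_{M,D}(v)=\int\ell(\beta,v)\prod_{j\in A}e^{-V_j(\beta_j)}d\beta_j\prod_{j\in M}\mu_j(d\beta_j)\prod_{j\in D}F(d\beta_j).$$
Coordinates that are not listed equal zero, and the Lebesgue integrals are over the whole line. These quantities are finite on $\mathcal E$.

**Lemma 4.** *Let $K$ be sufficiently large, and fix $v\in[v_0,2v_1]$. On $\mathcal E$, outside an event of probability at most $2p^{-4}$,*
$$J_{M,D}(v)\le p^{-3(m+d)}J(v)\qquad\text{for all }(M,D)\ne(\emptyset,\emptyset)\text{ with }d\le d_0.$$

*Proof.* Put $U=M\cup D$, $u=(\beta-\beta^0)_U$ and
$$\Phi(u)=\log\int_{\mathbb R^A}\exp\Big\{-\frac{\|\epsilon-X_Az-X_Uu\|^2}{2v}-\sum_{j\in A}V_j(\beta_j^0+z_j)\Big\}dz.$$
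Let $\langle\cdot\rangle$ denote the average over $z$ under the normalized integrand at $u=0$, and put $\bar\epsilon=\epsilon-X_A\langle z\rangle$. The vector $\bar\epsilon$ is a function of $(\epsilon,X_A)$ alone, and $\nabla\Phi(0)=X_U^\top\bar\epsilon/v$.

*Step 1: the gradient.* Integration by parts gives $X_A^\top\bar\epsilon=v\psi$, where $\psi_j=\langle V_j'(\beta_j^0+z_j)\rangle$. By (S4), $\|\psi\|_\infty\le2B/a$. Writing $P_A$ for the projection onto the span of $X_A$, we have
$$\bar\epsilon=(I-P_A)\epsilon+vX_A(X_A^\top X_A)^{-1}\psi.$$
Hence $\|\bar\epsilon\|^2\le Cn+Cs/(na^2)\le Cn$ on $\mathcal E$.

Write $X_U=X_A\Gamma+\widetilde X$ with $\Gamma=\Sigma_{AA}^{-1}\Sigma_{AU}$. The matrix $\widetilde X$ is independent of $(\epsilon,X_A)$. Its rows are $N(0,\Omega)$, where $\Omega=\Sigma_{UU}-\Sigma_{UA}\Gamma\succeq\lambda I$. Given $(\epsilon,X_A)$, the variable $\|\Omega^{-1/2}\widetilde X^\top\bar\epsilon\|^2$ is therefore distributed as $\|\bar\epsilon\|^2\chi^2_{|U|}$.

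The set $U$ determines $(M,D)$. By (F3), this variable is at most $24\|\bar\epsilon\|^2|U|\log p$ for every nonempty $U$, except with probability $\sum_{k\ge1}p^{-4k}\le2p^{-4}$. Also $|\psi^\top\Gamma u|\le2B\omega\|u\|_1/a$. With Assumption 1 we obtain
$$|u^\top\nabla\Phi(0)|\le C(n|U|\log p)^{1/2}(u^\top\Omega u)^{1/2}.\tag{S5}$$

*Step 2: an upper bound on $\Phi$.* For $\theta=(z,u)$ we have $\theta^\top\Sigma\theta\ge(\lambda\|z\|^2+u^\top\Omega u)/2$. Lemma 1(ii) then gives
$$\frac{\|X\theta\|^2}{2v}\ge c_2n(\lambda\|z\|^2+u^\top\Omega u),\qquad c_2=\frac{c_1}{8v_1}.$$
For large $K$ we have $2B/a^2\le c_2\lambda n$. By (S4), the exponent in the definition of $\Phi$ remains jointly concave in $(z,u)$ after adding $c_2n\,u^\top\Omega u$. By (F2), $\Phi(u)+c_2n\,u^\top\Omega u$ is concave, so it lies below its tangent plane at zero. Combining this with (S5) gives, for a constant $c_3>0$,
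$$\Phi(u)\le\Phi(0)+C|U|\log p-c_3n\|u\|^2.\tag{S6}$$

*Step 3: a lower bound on $J$.* Jensen's inequality gives
$$\Phi(u)\ge\Phi(0)+u^\top\nabla\Phi(0)-\|X_Uu\|^2/(2v).$$
Take $u_D=0$ and integrate over $|u_j|\le n^{-1/2}$, $j\in M$. On this box the linear term has average zero, and $\|X_Uu\|^2$ has average at most $m$. Put $N_j=n(\beta_j^0)^2\ge K\log p$. A second use of Jensen's inequality, with (S2) and Assumption 4, yields
$$J(v)\ge v^{-n/2}e^{\Phi(0)}\prod_{j\in M}cN_j^{-1/2-\eta}.\tag{S7}$$

*Step 4: comparison.* The factor $e^{\Phi(0)}$ cancels between (S6) and (S7), leaving
$$\frac{J_{M,D}(v)}{J(v)}\le p^{C|U|}\prod_{j\in M}\Big\{N_j^{1/2+\eta}\int e^{-c_3n(x-\beta_j^0)^2}\mu_j(dx)\Big\}\Big\{\int e^{-c_3nx^2}F(dx)\Big\}^d.$$
The last integral is at most $p^{-K}+p^{-c_3K}$ by Assumption 2. By (S2) and (S4), for large $K$ the integral against $\mu_j$ is at most
$$2e^{-c_3N_j/4}+2^B\int_{|\xi|>1/2}e^{2B|\xi|-c_3N_j\xi^2}d\xi\le Ce^{-c_3N_j/8}.$$
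Each expression in braces is thus at most $Cp^{-cK}$. Taking $K$ large proves the lemma. ∎

## S2 Proofs of Main Results

**Proof of Theorem 1.** Define
$$h_1(v)=\sum_{S\ne T,\ d\le d_0,\ |S|\le n}w_{|S|}\int\ell(\beta,v)F^S(d\beta),\qquad h_0(v)=w_t\int\ell(\beta,v)F^T(d\beta).$$
Suppose the conclusion of Lemma 4 holds at $v$. There are at most $p^k$ pairs $(M,D)$ with $m+d=k$. By (S3),
$$h_1(v)\le w_t\sum_{(M,D)\ne(\emptyset,\emptyset),\ d\le d_0}p^mJ_{M,D}(v)\le\frac2p\,w_tJ(v).$$
On $\prod_jI_j$ the functions $V_j$ agree with $V$, so
$$h_0(v)\ge w_t\Big\{J(v)-\sum_{M\ne\emptyset}J_{M,\emptyset}(v)\Big\}\ge\frac12w_tJ(v).$$
Hence $h_1(v)\le4h_0(v)/p$.

Let $v^{(i)}=v_0(1+1/n)^i$, and let $N\le Cn$ be the first index with $v^{(N)}\ge v_1$. On $\mathcal E$, the last inequality holds at all of $v^{(1)},\dots,v^{(N)}$, except with probability $Cnp^{-4}$.

We have $\ell(\beta,v)\le\sqrt e\,\ell(\beta,v')$ whenever $v\le v'\le(1+1/n)v$. Therefore $h_1(v)\le4e\,h_0(v')/p$ for all $v\in[v^{(i-1)},v^{(i)}]$ and $v'\in[v^{(i)},v^{(i+1)}]$. The $G$-probabilities of these two intervals have a bounded ratio. Summing over $i$ gives
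$$\int_{v_0}^{v_1}h_1\,dG\le\frac Cp\int h_0\,dG=\frac Cp\,Z.$$
Since $1-\pi(T\mid y)\le\min\{1,\Lambda(S\ne T)/Z\}$, Lemmas 1 and 3 complete the proof. ∎

**Proof of Corollary 1.** Write $k=k_p$. Under (3), $\xi=x^2/\tau$ has density proportional to $\xi^{-1}\log^{-2}(e+\xi)\exp(-\xi^{-k})$. Its normalizing constant lies between two absolute positive constants, uniformly in $k\ge1$.

Since $b^2=\tau/3$ and $3^k\ge K\log p$, for large $K$,
$$F([-b,b])\le C\int_0^{1/3}e^{-\xi^{-k}}\frac{d\xi}\xi\le C\,3^{-k}e^{-3^k}\le p^{-K}.$$
This gives Assumption 2.

The hypothesis $a^2\ge16\tau$ implies $\xi\ge4$ on $|x|\ge a/2$. As $k^24^{-k}$ is bounded, Assumption 3 holds with an absolute constant.

For $|x|\ge a$ we have $|x|f(x)\ge c\log^{-2}(e+nx^2)$. Thus Assumption 4 holds for every $\eta>0$, with $B$ depending only on $\eta$. Choose $\eta$ so that $(1+2\eta)(1+\delta/2)\le1+\delta$, and apply Theorem 1 with $\delta/2$. ∎

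**Proof of Corollary 2.** Under (2), $\tau/x^2$ has a gamma distribution with shape $r-1/2$. For every fixed $K$, eventually $b\le a$ and
$$F([-b,b])\le2^{r-1/2}\exp\{-n\tau/(2K\log p)\}\le p^{-K}.$$
Assumption 3 follows from $\tau=O(a^2)$.

Finally, $|x|f(x)$ is a constant multiple of $(\tau/x^2)^{r-1/2}e^{-\tau/x^2}$. In case (i), Assumption 4 holds with $\eta=0$. In case (ii) it holds with $\eta=r-1/2$, because $n\tau\ge1$, and then $2\eta s=o(n)$. Apply Theorem 1 with $\delta/2$. ∎

**Proof of Theorem 2.** Draw $T$ uniformly among sets of size $s$. Draw its coefficients independently and uniformly from $[-2a,-a]\cup[a,2a]$. Fix $x>1$. Since $E\|y\|^2\le n(\sigma_0^2+4sa^2)$, with probability at least $1-1/x$ the vector $y$ lies in a fixed ball of volume at most $(CxR)^{n/2}$.

Let $A$ consist of the first $k=\min(s,n)$ elements of $T$. Integrating over $\beta_A$ shows that the density of $y$ given $(X,T)$ is at most
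$$(2a)^{-k}(2\pi\sigma_0^2)^{-(n-k)/2}\det(X_A^\top X_A)^{-1/2}.$$
The determinant is distributed as $\det\Sigma_{AA}$ times a product of independent variables $\chi^2_n,\dots,\chi^2_{n-k+1}$. We have $E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$ and $n!/(n-k)!\ge(n/e)^k$. By Markov's inequality, the determinant exceeds $C^{-n}n^k$ with probability at least $1-e^{-n}$.

Given $(X,y)$, the probabilities of the possible outputs of $\widehat T$ sum to one. Hence
$$P(\widehat T=T)\le x^{-1}+e^{-n}+e^{-H}(CxR)^{n/2}(na^2)^{-k/2}.$$
If $s\le n$, the last term is at most $(Cx)^{n/2}e^{-L(n^*-n)/2}\to0$. If $s>n$, it is at most $(Cxs/n)^{n/2}e^{-H}\le e^{Cxs}(s/p)^s\to0$. Now let $x\to\infty$. ∎

**Proof of Theorem 3.** Let $m_S$ be the integral of $\ell$ against the prior under model $S$, and put $\nu=n/2+a_0$. We shall find positive numbers $\rho_0,\dots,\rho_{s-1}$ for which the following statements hold with probability tending to one, uniformly in the true model.

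(a) If $|S|=k<s$ and $\beta^0=a1_S$, then $m_{S\cup\{j\}}/m_S\ge c\rho_k$ for at least $p/8$ indices $j\notin S$.

(b) If $|T|=s$ and $\beta^0=2a1_T$, then $m_T/m_\emptyset\le C^nR^\nu\Delta^s\prod_{k<s}\rho_k$.

We first show that these imply the theorem. Suppose some $S$ with $|S|=k<s$ satisfies
$$w(S\cup\{j\})\ge\frac{L}{p\rho_k}w(S)\qquad\text{for all }j\notin S.$$
Take $\beta^0=a1_S$. By (a), $\pi(S\mid y)\le C/L$ with probability tending to one.

If there is no such $S$, then $w(\emptyset)>0$. Starting from the empty model, add at each step a variable that violates the displayed inequality. This produces a model $T$ of size $s$ with $w(T)/w(\emptyset)\le(L/p)^s/\prod_{k<s}\rho_k$. Take $\beta^0=2a1_T$. By (b), with probability tending to one,
$$\pi(T\mid y)\le\exp\{Cn+s\log L+\nu L-s\log(p/\Delta)\}\le\exp\{-\delta nL/2+o(nL)\}.$$
In both cases the conclusion follows. It remains to prove (a) and (b). We write $\mathrm{RSS}_S=\|(I-P_S)y\|^2$.

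*Product priors.* Take $\rho_k=\rho=F([-n^{-1/2},n^{-1/2}])$. This is positive because the hypothesis forces $\Delta<p$. Let $F_v$ be the law of one coefficient given $v$, and let $E_S$ denote posterior expectation within model $S$. Then
$$\frac{m_{S\cup\{j\}}}{m_S}=E_S\int\exp\Big\{\frac{xX_j^\top(y-X_S\beta_S)}v-\frac{x^2\|X_j\|^2}{2v}\Big\}F_v(dx).$$
Average this over $X_j$ and $-X_j$, and use $\cosh\ge1$. When $\|X_j\|^2\le2n$, the average is at least $\rho/e$ if the prior is scaled by $\sqrt v$. Otherwise it is at least $\rho\exp\{-E_S(1/v)\}$. In that case $v$ is inverse gamma given $\beta_S$ and the data, so $E_S(1/v)\le2\nu/\mathrm{RSS}_S\le C$ with probability tending to one.

Given $(X_S,y)$, the columns $X_j$, $j\notin S$, are independent and symmetric. Each ratio is therefore at least $c\rho$ with conditional probability at least $1/3$, independently over at least $p/2$ indices. This proves (a).

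For (b), let $\hat\beta_T$ be the least squares estimate. By (F1) and chi-square bounds, with probability tending to one we have $\|y\|^2\le CnR$ and
$$\|y-X_T\beta_T\|^2\ge cn+cn\|\beta_T-\hat\beta_T\|^2\qquad\text{for all }\beta_T.$$
Partitioning the line into intervals of length $2n^{-1/2}$ shows, for both scalings, that
$$\sup_z\int e^{-cn(x-z)^2/(2v)}F_v(dx)\le C\Delta\rho(1+\sqrt v).$$
Since $s\le n$,
$$m_T\le(C\Delta\rho)^s\sup_{v>0}v^{-n/2}(1+\sqrt v)^se^{-cn/(2v)}\le C^n(\Delta\rho)^s.$$
Restricting to $v\in[R,2R]$ gives $m_\emptyset\ge C^{-n}R^{-\nu}$. This proves (b).

*Mixtures of $g$-priors.* Put $u=1/(1+g)$ and $z_S=(2b_0+\mathrm{RSS}_S)/(2b_0+\|y\|^2)$. Integrating out $\beta_S$ and $v$ gives
$$m_S/m_\emptyset=\mathcal B_{|S|}(z_S),\qquad\mathcal B_k(z)=E_u\big[u^{k/2}\{z+(1-z)u\}^{-\nu}\big].$$
Each $\mathcal B_k$ is nonincreasing on $(0,1]$.

The ratio $\rho_k(z)=\mathcal B_{k+1}(z)/\mathcal B_k(z)$ is the mean of $\sqrt u$ under the distribution proportional to the integrand of $\mathcal B_k(z)$. For $z'<z$, the function $\{z'+(1-z')u\}/\{z+(1-z)u\}$ increases with $u$. These distributions thus have a monotone likelihood ratio, and $\rho_k(z)$ is nondecreasing in $z$. Take $\rho_k=\rho_k(z^*)$, where $z^*=(1-s/n)/(2R)$.

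In case (a), chi-square concentration gives $z_S\ge(1-o_P(1))(1-s/n)/(1+R)$. So $z_S\ge z^*$ with probability tending to one. Since $z_{S\cup\{j\}}\le z_S$, every $j\notin S$ then satisfies $m_{S\cup\{j\}}/m_S\ge\rho_k(z_S)\ge\rho_k$.

In case (b), $z_T=(1+o_P(1))(1-s/n)/(1+4R)$. So $c/R\le z_T\le z^*$ with probability tending to one, and then
$$\mathcal B_s(z_T)=\mathcal B_0(z_T)\prod_{k<s}\rho_k(z_T)\le z_T^{-\nu}\prod_{k<s}\rho_k\le C^nR^\nu\prod_{k<s}\rho_k.\qquad∎$$

**Proof of Theorem 4.** We use a fractional moment bound in the manner of Gallager (1965). In this proof set $\kappa=\delta_1/20$, $\zeta=\delta_1\kappa/8$ and $\theta=1-\zeta$. Note that $\theta(1+3\zeta)\ge1+\zeta$.

*The prior.* Let $F$ be uniform on $[-\Xi,\Xi]$. Put $k=|S|$ and $Q_S=(2b_0+\mathrm{RSS}_S)/n$. As $\Xi\to\infty$, the quantity $(2\Xi)^km_S$ converges to a constant depending on $(n,k)$ times $\det(X_S^\top X_S)^{-1/2}Q_S^{-(n-k)/2-a_0}$. We can therefore choose a model prior on $\{k\le s\}$ for which the posterior converges to the distribution proportional to
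$$W(S)=p^{-(1+3\zeta)k}\det(X_S^\top X_S/n)^{-1/2}\,Q_S^{-(n-k)/2-a_0}.$$
For each $n$, the convergence of $E\pi(T\mid y)$ is uniform on $\Theta_2(s,a)$. Indeed, this set is compact, the support is locally constant on it, and the law of the data is continuous in $\beta^0$ in total variation. It suffices to treat $W$ and then choose $\Xi=\Xi_n$ large.

*Deleting variables.* Write $S=A\cup D$, with $A=S\cap T$, $m=t-|A|$ and $d=|D|$. We have $n-s\ge\delta_1n$ and $na^2/\log p\ge2\sigma_0^2R/L\to\infty$. By (F1), (F3) and chi-square bounds, the following hold with probability tending to one: $c\le Q_T\le C$; $\|X_j\|^2\le2n$ for $j\in T$; and, for every $A\subset T$,
$$\|(P_T-P_A)X\beta^0\|^2\ge cnma^2,\qquad\|(P_T-P_A)\epsilon\|^2\le Cm\log p.$$
This event depends only on $(X_T,y)$. On it, $Q_A/Q_T\ge1+cma^2$ and
$$W(A)/W(T)\le C^mp^{(1+3\zeta)m}(Q_A/Q_T)^{-(n-t+m)/2}.$$

*Adding variables.* Condition on $(X_T,y)$ and let $d\ge1$. We have $Q_S/Q_A\ge\xi$, where $\xi=\mathrm{RSS}_S/\mathrm{RSS}_A$ has the $\mathrm{Beta}(\alpha,d/2)$ distribution with $\alpha=(n-k)/2$. Put $x=\theta(\alpha+a_0)$. Since $\alpha-x\ge cn$,
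$$E\xi^{-x}=\frac{\Gamma(\alpha-x)\,\Gamma(\alpha+d/2)}{\Gamma(\alpha-x+d/2)\,\Gamma(\alpha)}\le C^d.$$
The ratio $\det(X_S^\top X_S/n)/\det(X_A^\top X_A/n)$ is a product of $d$ independent variables $\chi_j^2/n$ with $j\ge\delta_1n$. It is independent of $\xi$, because the Gram matrix of a standard Gaussian matrix is independent of its column span. Hence
$$E\big[\{W(S)/W(A)\}^\theta\mid X_T,y\big]\le\big(Cp^{-1-\zeta}Q_A^{\theta/2}\big)^d.$$

*Summation.* There are at most $\binom smp^d/d!$ models with given $(m,d)$. On the event above,
$$E\Big[\sum_{S\ne T}\{W(S)/W(T)\}^\theta\,\Big|\,X_T,y\Big]\le\sum_{(m,d)\ne(0,0)}(Cp^{-\zeta})^de^{\Psi},\tag{S8}$$
where the sum is restricted to $m\le t$ and $k=t-m+d\le s$, and
$$\Psi=Cm+\log\binom sm+(1+3\zeta)m\log p-\log d!-\frac{\theta(n-k)}2\log(1+cma^2).$$
We claim that $\Psi\le-\zeta m\log p$ for large $n$.

Suppose $m\le\kappa s$. The first three terms total at most $4m\log p$. By concavity and $R\to\infty$, we have $\log(1+cma^2)\ge mL/(2\kappa s)$. Since $nL\ge2s\log p$, the last term has magnitude at least $\delta_1m\log p/(4\kappa)=5m\log p$. The claim follows in this case.

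Suppose $m>\kappa s$. Then $\log(1+cma^2)\ge(1-o(1))L$, so
$$\Psi\le m\log p-\log d!-(n-k)L/2+2\zeta nL+o(nL).$$
Put $d'=\min(d,m)$. We have
$$\log d!\ge d'\log s-s,\qquad n-k\ge n-s+m-d'\ge mn/s-d'.$$
The two hypotheses on $n$ give
$$\log p\le\frac{(1-\delta_1)nL}{2s},\qquad\log\frac ps\le\frac{(1-\delta_1)nL}{2s}-\frac L2.$$
Consequently
$$m\log p-\log d!\le(m-d')\log p+d'\log\frac ps+s\le\frac L2\Big\{(1-\delta_1)\frac{mn}s-d'\Big\}+s.$$
Thus $\Psi\le\{-\delta_1\kappa/2+2\zeta+o(1)\}nL\le-\zeta nL\le-\zeta m\log p$, as claimed.

The right side of (S8) therefore tends to zero, uniformly in $\beta^0$. Since $(\sum_ix_i)^\theta\le\sum_ix_i^\theta$ for $x_i\ge0$, the posterior odds against $T$ tend to zero in probability, uniformly on $\Theta_2(s,a)$. ∎
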